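\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\oV}{\overline{V}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The deterministic limit of the conditioned Kimura gradient flow for smooth potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

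\begin{abstract}
Chalub, Monsaingeon, Ribeiro and Souza wrote the two-type Kimura Equation, conditioned on non-fixation, as a gradient flow. Under a large deviation hypothesis, they showed that its free energy converges to that of the Replicator Equation as genetic drift vanishes. We study this limit without the hypothesis, for any number of types and any smooth potential.
(i) Along subsequences, the free energies, their dissipations and the solutions converge to those of a deterministic gradient flow.
(ii) Unless there is a tie between equilibria, which does not happen for an open dense set of potentials, the limit free energy is unique and explicit.
(iii) In the absence of ties, a necessary and sufficient geometric condition tells when the limit is the replicator flow.
This condition often fails: every symmetric $2\times2$ game with a strictly concave potential leads to the replicator flow run backwards in time. In the presence of a tie, the limit may fail to exist.
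\end{abstract}

\section{Introduction}

\subsection{Background}

The Kimura Equation describes a large population subject to selection and to genetic drift of strength $\kappa>0$. When $\kappa\to0$ its solutions follow the Replicator Equation on bounded time intervals \cite{CS}. If selection derives from a potential $V$, the latter equation is the gradient flow of $V$ in the Shahshahani metric \cite{Sh}.

Chalub, Monsaingeon, Ribeiro and Souza \cite{CMRS} found gradient structures for the Moran process and the Kimura Equation with two types, by conditioning them never to fixate. For the Kimura Equation the free energy is $\F_\kappa=\frac\kappa2\Ent(\cdot|\pi_\kappa)$, where $\pi_\kappa$ is the stationary law of the conditioned process, or $Q$-process. Their thesis is that the three structures are compatible. In particular, the conditioned Kimura flow should $\Gamma$-converge to the replicator flow as $\kappa\to0$.

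The result proved in this direction, \cite[Proposition 3]{CMRS}, is conditional: \emph{if} $\pi_\kappa$ satisfies a Large Deviation Principle (LDP) with speed $2/\kappa$ and rate $V-\min V$, then $\F_\kappa$ $\Gamma$-converges to $q\mapsto\int(V-\min V)\,\rd q$. The hypothesis is verified there only for constant $V$. The bounds needed to pass from the energies to the flows \cite{SS,Se} are left open.

\subsection{The deterministic limit and main results}

We consider $n\ge2$ types without mutation, conditioned on no type ever being lost. The potential $V$ is smooth and otherwise arbitrary, so its equilibria may be degenerate and infinite in number. We prove the following.
\begin{enumerate}
\item Every sequence $\kappa\to0$ has a subsequence along which $\pi_\kappa$ satisfies an LDP with some rate $S$, and the gradient flows $\Gamma$-converge to the gradient flow of $q\mapsto\int S\,\rd q$. The initial data need not be well prepared. The limit dissipation is always the variance of fitness (Theorem~\ref{thm:flow}).
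\item Unless there is a tie (Definition~\ref{def:selected}), $S$ does not depend on the subsequence, and
\[
S(x)=D(e_*)-D(x)+\varrho(x,e_*)
\]
(Theorem~\ref{thm:selection}). Here $D$ is the depth of the water retained by the graph of $V$ when it drains through the boundary, and $\varrho$ is an Agmon distance in which water is crossed at no cost. The equilibrium $e_*$ is the deepest one or, if no water is retained, the one with the smallest linearised escape rate. An open dense set of potentials has no tie (Proposition~\ref{prop:generic}).
\item In the absence of ties, the limit is the replicator flow if and only if every boundary point $x$ can be joined to $e_*$ by paths that rise arbitrarily little above the level $V(x)$ (Theorem~\ref{thm:criterion}).
\item Subsequences cannot be avoided in general. Some smooth potentials give the replicator flow along one sequence and its time reversal along another (Proposition~\ref{prop:nolimit}).
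\end{enumerate}
It follows that the hypothesis of \cite{CMRS} fails in basic examples. Among non-neutral symmetric $2\times2$ games it holds exactly when $V$ is strictly convex. With $n\ge3$ distinct constant fitnesses it never holds: the conditioned population is dominated by a type of \emph{median} fitness.

\subsection{Outline}

Section~\ref{sec:kimura} lifts the conditioned equation to a sphere and gives estimates uniform in $\kappa$. Section~\ref{sec:gamma} proves the convergence of the gradient flows, and Section~\ref{sec:limit} identifies the limit free energy. Section~\ref{sec:replicator} compares the limit with the replicator dynamics. Section~\ref{sec:conclusion} lists what is left open.

\subsection{Notations}

Let $\Omega=\{x\in\R_+^n:\sum_ix_i=1\}$, $h(x)=\prod_ix_i$, $\partial\Omega=\{h=0\}$ and $\rd x=\rd x_1\cdots\rd x_{n-1}$. Open sets and closures are relative to $\Omega$, while \emph{interior} means off $\partial\Omega$. For $n=2$ we write $x=x_1\in[0,1]$. With $\Theta_{ij}=x_i\delta_{ij}-x_ix_j$, set $\A f=\sum_{i,j}\Theta_{ij}\partial^2_{ij}f$ and
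\begin{equation}\label{eq:carre}
\langle\nabla f,\nabla g\rangle=\sum_{i,j}\Theta_{ij}\partial_if\partial_jg=\sum_{i<j}x_ix_j(\partial_if-\partial_jf)(\partial_ig-\partial_jg).
\end{equation}
The Shahshahani distance is $\dd(x,x')=2\arccos\sum_i\sqrt{x_ix_i'}$, and $\W$ is the associated quadratic Wasserstein distance on $\mathcal P(\Omega)$. In either metric space, $|\dot\gamma|$ is the speed of a path and $|\partial U|$ is the descending slope of a function; for instance
\[
|\partial U|(x)=\limsup_{x'\to x}\frac{(U(x)-U(x'))^+}{\dd(x,x')}.
\]
The relative entropy is denoted by $\Ent$.

Fix $V\in C^\infty(\Omega)$. The backward Kimura operator is $\mathcal L_\kappa^\dagger f=\frac\kappa2\A f-\langle\nabla V,\nabla f\rangle$, and the Replicator Equation is
\begin{equation}\label{eq:rep}
\dot x_i=x_i\sigma_i(x),\qquad\sigma_i=-\partial_iV+\sum_jx_j\partial_jV.
\end{equation}
Thus $|\nabla V|^2=\sum_ix_i\sigma_i^2$ is the variance of fitness. Its zero set $\E$ is the set of equilibria, which is compact and contains the vertices. Throughout, $\kappa$ is small, and the constants $c,C>0$ do not depend on it.

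\subsection{State of the art}

For two types and fixed $\kappa$, Casteras and Monsaingeon \cite{CM} made the gradient structure of \cite{CMRS} rigorous, and proved contraction and long-time convergence. We know of no later result on its limit as $\kappa\to0$.

The two mechanisms that select $e_*$ are familiar for uniformly elliptic operators. Selection by the linearised dynamics appears in Kifer's work on principal eigenvalues \cite{Ki}, and in the semiclassical analysis of Simon \cite{Si} and of Helffer and Sj\"ostrand \cite{HS}, together with the Agmon distance. The closest result to ours is due to Anantharaman, Iturriaga, Padilla and S\'anchez-Morgado \cite{AIPS}. They identify the vanishing viscosity limit of a stationary Hamilton--Jacobi equation when the Aubry set consists of finitely many hyperbolic orbits, exactly one of which is least unstable. See \cite{ISM,MNT} for recent work on that problem, and \cite{Non} for non-existence of the limit.

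Selection by depth belongs to the theory of metastability \cite{FW,HKS}. For Morse potentials, the concentration of the quasi-stationary distribution in the deepest wells is studied in \cite{DLLN,LN}.

We need both mechanisms, since all interior minima of $V$ have the same linearised escape rate, namely zero. We also need the exponential order of the eigenfunction on the whole simplex, where the operator degenerates and some equilibria always lie on the absorbing boundary. Theorem~\ref{thm:selection} does this without any non-degeneracy assumption.

\section{The conditioned Kimura Equation}\label{sec:kimura}

\subsection{A lift to the sphere}

We remove the boundary degeneracy by using the classical relation between Jacobi operators and spherical Laplacians, cf.~\cite{BGL}. Let $M$ be the sphere of radius $2$ in $(\R^4)^n$. It has dimension $k=4n-1$, Laplacian $\Delta$ and normalised volume $\nu$. Define $P:M\to\Omega$ by $x_i=|y_i|^2/4$. The fibres of $P$ are the orbits of $O(4)^n$, and the distance from a point above $x$ to the fibre above $x'$ is $\dd(x,x')$. The map $x\mapsto(2\sqrt{x_i},0,0,0)_i$ is an isometric section.

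We identify functions and measures on $\Omega$ with invariant ones on $M$. This preserves slopes and turns $\nu$ into $(2n-1)!\,h\,\rd x$. It also preserves smoothness, because a smooth invariant function is a smooth function of the $|y_i|^2$ by Schwarz's theorem \cite{Sc}.

On $M$ one computes $\langle\nabla x_i,\nabla x_j\rangle=\Theta_{ij}$ and $\Delta x_i=2(1-nx_i)$. Hence \eqref{eq:carre} is the Riemannian product of gradients on $M$. Since $\A h=-n(n-1)h$ and $\langle\nabla\log h,\nabla x_i\rangle=1-nx_i$, we also have
\begin{equation}\label{eq:laplace}
\Delta f=\A f+2\sum_i(1-nx_i)\partial_if=h^{-1}\A(hf)+n(n-1)f .
\end{equation}
Expanding gives $-\mathcal L_\kappa^\dagger(h\e^{V/\kappa}f)=h\e^{V/\kappa}H_\kappa f$, where
\[
H_\kappa=-\frac\kappa2\Delta+\frac1{2\kappa}|\nabla V|^2-\frac12\A V+\frac\kappa2n(n-1).
\]
This is a Schr\"odinger operator with smooth potential on the closed manifold $M$. Its lowest eigenvalue $\lambda_\kappa$ is simple. The corresponding eigenfunction $u_\kappa>0$, normalised in $L^2(\nu)$, is therefore invariant.

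\begin{definition}[Effective potential]
The effective potential is $S_\kappa=-\kappa\log u_\kappa\in C^\infty(\Omega)$. We also set
\[
w_\kappa=h\,\e^{(V-S_\kappa)/\kappa},\qquad m_\kappa=\e^{-2V/\kappa}h^{-2}\nu,\qquad\pi_\kappa=w_\kappa^2m_\kappa=\e^{-2S_\kappa/\kappa}\nu .
\]
\end{definition}

The function $w_\kappa$ is positive in the interior, vanishes on $\partial\Omega$, and solves $-\mathcal L^\dagger_\kappa w_\kappa=\lambda_\kappa w_\kappa$. So it is the principal Dirichlet eigenfunction, and for $n=2$ the measure $\pi_\kappa$ is the reference measure of \cite{CMRS}. In terms of $S_\kappa$, the eigenvalue equation reads
\begin{equation}\label{eq:HJ}
|\nabla S_\kappa|^2-\kappa\Delta S_\kappa=|\nabla V|^2-\kappa r_\kappa,\qquad r_\kappa=\A V+2\lambda_\kappa-\kappa n(n-1).
\end{equation}
For $f\in C^\infty(\Omega)$ we have the ground state identity
\begin{equation}\label{eq:ground}
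\lambda_\kappa\!\int\! f^2\rd\pi_\kappa+\frac\kappa2\!\int\!|\nabla f|^2\rd\pi_\kappa
=\int\! fu_\kappa\,H_\kappa(fu_\kappa)\,\rd\nu
=\frac\kappa2\!\int\!|\nabla(fw_\kappa)|^2\rd m_\kappa .
\end{equation}
The first equality is an integration by parts on $M$. For the second, put $\phi=fw_\kappa$, identify $m_\kappa$ with its density, and write $m_\kappa\mathcal L_\kappa^\dagger\phi=\frac\kappa2\sum_{i,j<n}\partial_i(m_\kappa\Theta_{ij}\partial_j\phi)$ in the coordinates $x_1,\dots,x_{n-1}$. No boundary term appears, since $\phi m_\kappa$ is smooth on $\Omega$ and the field $\Theta\partial\phi$ is tangent to every face. Taking $f=1$ shows that $\lambda_\kappa>0$.

\subsection{The associated $Q$-process}

The $Q$-process has generator
\begin{equation}\label{eq:Q}
w_\kappa^{-1}(\mathcal L_\kappa^\dagger+\lambda_\kappa)(w_\kappa f)=\frac\kappa2\Delta f-\langle\nabla S_\kappa,\nabla f\rangle .
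\end{equation}
Given $q_\kappa(0)\in\mathcal P(\Omega)$, let $Y^\kappa$ be the diffusion on $M$ with this generator and this invariant initial law. We call the law $q_\kappa(t)$ of $P(Y^\kappa_t)$ the \emph{solution of the conditioned Kimura Equation}
\begin{equation}\label{eq:PDE}
\partial_tq=\frac\kappa2\sum_{i,j<n}\partial_i\Big(q\,\Theta_{ij}\,\partial_j\log\frac q{\pi_\kappa}\Big).
\end{equation}
For interior data this is the variable $q=w_\kappa\widetilde p/\langle w_\kappa,\widetilde p\rangle$ of \cite{CMRS}, where $\widetilde p$ is the law of the Kimura diffusion $X$ killed on $\partial\Omega$. Indeed, tilting by the martingale $\e^{\lambda_\kappa t}w_\kappa(X_t)$ gives a process that stays in the interior and has generator \eqref{eq:Q} there.

The free energy and its dissipation along \eqref{eq:PDE} are
\[
\F_\kappa(q)=\frac\kappa2\Ent(q|\pi_\kappa),\qquad\I_\kappa(q)=\int\Big|\frac\kappa2\nabla\log\frac{\rd q}{\rd\pi_\kappa}\Big|^2\rd q .
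\]
Precisely, $\I_\kappa(q)=\int|\kappa\nabla v+v\nabla S_\kappa|^2\rd\nu$ if $q=v^2\nu$ with $0\le v\in H^1(M)$, and $\I_\kappa(q)=+\infty$ otherwise.

\subsection{Uniform estimates}

\begin{definition}[Escape rate]
For $e\in\E$, let $\mu_j(e)$ be the eigenvalues of the linearisation of \eqref{eq:rep} at $e$, within the smallest face containing $e$. The escape rate of $e$ is
\[
\Lambda(e)=\sum_j\mu_j(e)^++\sum_{i:\,e_i=0}|\sigma_i(e)| .
\]
\end{definition}

\begin{lemma}\label{lem:rate}
Let $A$ be the Hessian of $V$ on $M$. The $\mu_j(e)$ are real, and $\Lambda=\frac12(\tr|A|-\A V)$ on $\E$. In particular $\Lambda$ is continuous. Moreover, $\limsup_{\kappa\to0}\lambda_\kappa\le\min_\E\Lambda$.
\end{lemma}

\begin{proof}
The field $-\nabla V$ on $M$ has components $\frac12\sigma_iy_i$ and projects to \eqref{eq:rep}. Its linearisation $-A$ at a point above $e$ thus has the following eigenvalues: $\sigma_i(e)/2$, four times for each $i$ with $e_i=0$; zero along the fibre; and the $\mu_j(e)$. As $\sigma_i(e)=0$ whenever $e_i>0$,
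\[
\tr|A|=2\sum_i|\sigma_i|+\sum_j|\mu_j|,\qquad\Delta V=-2\sum_i\sigma_i-\sum_j\mu_j .
\]
By \eqref{eq:laplace}, $\Delta V=\A V-2\sum_i\sigma_i$. Hence $\A V(e)=-\sum_j\mu_j$, and the formula follows.

Now take normal coordinates $\xi$ at a point above $e$, and $\phi\in C_c^\infty(\R^k)$ with $\int\phi^2=1$. The Rayleigh quotient of $H_\kappa$ at $\phi(\xi/\sqrt\kappa)$ tends to
\[
\frac12\int_{\R^k}\big(|\nabla\phi|^2+|A\xi|^2\phi^2\big)\rd\xi-\frac12\A V(e).
\]
The infimum of this harmonic oscillator integral is $\tr|A|$, whether or not $A$ is invertible.
\end{proof}

The next estimate uses the maximum principle in the usual way for viscous Hamilton--Jacobi equations, cf.~\cite{Li}.

\begin{lemma}\label{lem:compact}
On $M$ we have $\Delta S_\kappa\le C$ and $|\nabla S_\kappa|^2\le|\nabla V|^2+C\kappa$. Furthermore, $\min S_\kappa\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rate}, $r_\kappa$ is bounded in $C^2(M)$. Let $Z$ generate the rotations in a two-plane of $\R^{4n}$, with $\max_M|Z|=1$. Since $Z$ is a Killing field, applying it twice to \eqref{eq:HJ} gives
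\[
2\langle\nabla S_\kappa,\nabla Z^2S_\kappa\rangle+2|\nabla ZS_\kappa|^2-\kappa\Delta Z^2S_\kappa\le C .
\]
At a maximum point of $Z^2S_\kappa$ this yields $(Z^2S_\kappa)^2\le|\nabla ZS_\kappa|^2\le C$. Every unit speed geodesic is an orbit of such a field, so the Hessian of $S_\kappa$ is bounded above. This proves the first bound, and \eqref{eq:HJ} then gives the second. Finally, $\int\e^{-2S_\kappa/\kappa}\rd\nu=1$ and the Lipschitz bound give $c\kappa^k\le\e^{2\min S_\kappa/\kappa}\le1$.
\end{proof}

\begin{definition}[Limit potentials]
A limit potential is a uniform limit of $S_\kappa$ along a sequence $\kappa\to0$. A function $U$ is dominated if
\[
|U(\gamma_1)-U(\gamma_0)|\le\int_0^1|\nabla V|(\gamma_t)\,|\dot\gamma_t|\,\rd t
\]
for all Lipschitz paths $\gamma$ in $(\Omega,\dd)$ or, equivalently, in $M$.
\end{definition}

By Lemma~\ref{lem:compact}, every sequence $\kappa\to0$ has a subsequence along which $S_\kappa$ converges uniformly. Every limit potential is dominated and has minimum zero. Integrating along a geodesic, we see that a dominated function satisfies
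\begin{equation}\label{eq:local}
|U(x)-U(x')|\le|\nabla V|(x)\,\dd(x,x')+C\dd(x,x')^2 .
\end{equation}

\section{Gamma-convergence of the gradient flows}\label{sec:gamma}

The scheme of Sandier and Serfaty \cite{SS,Se} asks for $\Gamma$-convergence of the energies, and for lower bounds on the speeds and on the dissipations. The bound on the speeds is automatic here, since $\W$ does not depend on $\kappa$. We prove the other two conditions, and then pass to the limit on path space, which dispenses with well-prepared data. For the Fisher information relative to a Gibbs measure with fixed potential, the limit of $\I_\kappa$ below is found in \cite{DM}.

\begin{theorem}[Convergence of the gradient structures]\label{thm:flow}
Let $n\ge2$ and $V\in C^\infty(\Omega)$, and let $S_\kappa\to S$ uniformly along a sequence $\kappa\to0$. Set
\[
\F(q)=\int S\,\rd q,\qquad\I(q)=\int|\nabla V|^2\rd q .
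\]
Along this sequence the following hold.
\begin{enumerate}[(i)]
\item $\pi_\kappa$ satisfies the LDP with speed $2/\kappa$ and rate $S$. In $(\mathcal P(\Omega),\W)$ we have $\F_\kappa\xrightarrow{\Gamma}\F$ and $\I_\kappa\xrightarrow{\Gamma}\I$.
\item $|\partial S|=|\nabla V|$ everywhere, and $|\partial\F|^2=\I$.
\item If $q_\kappa(0)\to q^{\mathrm I}$ weakly, the solutions $q_\kappa$ are relatively compact in $C([0,T];\mathcal P(\Omega))$. Every limit $q$ is a gradient flow of $\F$ starting from $q^{\mathrm I}$, in the sense of curves of maximal slope:
\[
-\frac{\rd}{\rd t}\F(q)=|\dot q|^2=\I(q)\quad\text{for a.e. }t .
\]
Along the corresponding subsequence, $\F_\kappa(q_\kappa(t))\to\F(q(t))$ for all $t\in(0,T]$.
\item The limit $q$ is unique if $S$ is differentiable on $M$ at $q^{\mathrm I}$-almost every point. This holds in particular if $q^{\mathrm I}\ll\rd x$.
\end{enumerate}
\end{theorem}

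\begin{proof}
\emph{Step 1: the functionals.} The LDP follows from $\pi_\kappa=\e^{-2S_\kappa/\kappa}\nu$ by Laplace's method. Next, expanding the square and using \eqref{eq:HJ}, we find for $q=v^2\nu$ that
\begin{align}
\F_\kappa(q)&=\frac\kappa2\Ent(q|\nu)+\int S_\kappa\,\rd q,\label{eq:split}\\
\I_\kappa(q)&=\kappa^2\int|\nabla v|^2\rd\nu+\I(q)-\kappa\int r_\kappa\,\rd q.\notag
\end{align}
In each line the first term is nonnegative, and the rest converges uniformly to a continuous functional. This gives the lower bounds. For smooth positive $v$ the first term tends to zero. Such measures are dense, so a diagonal argument gives recovery sequences.

\emph{Step 2: limit paths.} In $\R^{4n}$, put $Z^\kappa_t=Y^\kappa_0-\int_0^t\nabla S_\kappa(Y_s^\kappa)\,\rd s$. These paths are uniformly bounded and Lipschitz. By It\^o's formula, $Y^\kappa-Z^\kappa$ is the sum of a drift of size $O(\kappa)$ and a martingale with quadratic variation $O(\kappa)$. Hence, along a subsequence, $(Y^\kappa,Z^\kappa)$ converges in law to $(\gamma,\gamma)$, where $\gamma$ is a random Lipschitz path in $M$ with initial law $q^{\mathrm I}$.

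By \eqref{eq:HJ}, the generator \eqref{eq:Q} applied to $S_\kappa$ gives $-\frac12(|\nabla S_\kappa|^2+|\nabla V|^2)+\frac\kappa2r_\kappa$. Therefore
\[
\mathbb E\Big[S_\kappa(Y^\kappa_T)-S_\kappa(Y^\kappa_0)+\frac12\int_0^T\big(|\dot Z^\kappa_t|^2+|\nabla V|^2(Y^\kappa_t)\big)\rd t\Big]=O(\kappa).
\]
Uniform convergence of $S_\kappa$ and lower semicontinuity of the kinetic term give $\mathbb E\,J(\gamma)\le0$, where
\[
J(\gamma)=S(\gamma_T)-S(\gamma_0)+\frac12\int_0^T\big(|\dot\gamma|^2+|\nabla V|^2(\gamma)\big)\rd t .
\]
But $S$ is dominated, so $J\ge\frac12\int_0^T(|\dot\gamma|-|\nabla V|)^2\rd t\ge0$ on all Lipschitz paths. Thus almost surely $J(\gamma)=0$, and
\begin{equation}\label{eq:descent}
-\frac{\rd}{\rd t}S(\gamma)=|\dot\gamma|^2=|\nabla V|^2(\gamma)\quad\text{for a.e. }t .
\end{equation}

\emph{Step 3: slopes and the limit flow.} Let $q(t)$ be the law of $P(\gamma_t)$. Convergence in law on path space gives $q_\kappa\to q$ uniformly in $\W$. By \eqref{eq:descent} and Minkowski's inequality,
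\[
\F(q(s))-\F(q(t))=\int_s^t\I(q),\qquad\W(q(s),q(t))\le\int_s^t\I(q)^{1/2}.
\]
Integrating \eqref{eq:local} against an optimal plan gives, for any two measures,
\[
|\F(q)-\F(q')|\le\I(q)^{1/2}\W(q,q')+C\W(q,q')^2.
\]
Together these imply $|\dot q|^2=\I(q)$ almost everywhere. The last inequality and \eqref{eq:local} also give $|\partial\F|^2\le\I$ and $|\partial S|\le|\nabla V|$. For the reverse inequalities, follow $q(t)$ and $\gamma_t$ for a short time: Step 2 applies to every initial law, including $\delta_x$.

\emph{Step 4: energies at positive times.} Let $\rho$ be the density of $Y_t^\kappa$ with respect to $\nu$, which is smooth for $t>0$, and let $a(t)=\int\rho^2\rd\nu$. Nash's inequality on $M$ states that $a^{1+2/k}\le C(a+\int|\nabla\rho|^2\rd\nu)$. With Lemma~\ref{lem:compact},
\[
\dot a=-\kappa\int|\nabla\rho|^2\rd\nu+\int\rho^2\Delta S_\kappa\,\rd\nu\le-c\kappa a^{1+2/k}+Ca .
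\]
So $a(t)\le C\e^{Ct}(\kappa t)^{-k/2}$, whatever the initial law. Since $0\le\Ent(q_\kappa(t)|\nu)\le\log a(t)$, the first term of \eqref{eq:split} tends to zero. This completes (iii).

\emph{Step 5: uniqueness.} A path with $J(\gamma)=0$ minimises $\int(|\dot\gamma|^2+|\nabla V|^2)$ among paths with the same endpoints. It is therefore smooth and solves $\nabla_{\dot\gamma}\dot\gamma=\frac12\nabla|\nabla V|^2$. If $S$ is differentiable at $\gamma_0$, then $|\nabla S|\le|\nabla V|$ there, and \eqref{eq:descent} forces $\dot\gamma_0=-\nabla S(\gamma_0)$. So $\gamma_0$ determines $\gamma$. The last assertion of (iv) is Rademacher's theorem.
\end{proof}

\begin{remark}
Since $\W^2(\cdot,q_0)$ is continuous, the JKO functionals $\frac1{2\tau}\W^2(\cdot,q_0)+\F_\kappa$ $\Gamma$-converge along the same sequence, for every time step $\tau>0$.
\end{remark}

\section{The limit free energy}\label{sec:limit}

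The equation $|\partial S|=|\nabla V|$ has many solutions, among them $V$ and $-V$. We now determine which ones can be limit potentials.

\subsection{Lakes and selected equilibria}

\begin{definition}[Depth]
Let $\oV(x)=\inf_\gamma\max_\gamma V$, over continuous paths from $x$ to $\partial\Omega$. The depth is $D=\oV-V\ge0$, and $D_*=\sup D$. A lake is a connected component of $\{D>0\}$. Finally,
\[
\varrho(x,x')=\inf_\gamma\int_0^1\mathbf 1_{\{D(\gamma_t)=0\}}\,|\nabla V|(\gamma_t)\,|\dot\gamma_t|\,\rd t,
\]
over Lipschitz paths from $x$ to $x'$.
\end{definition}

\begin{lemma}\label{lem:lakes}
$D$ is Lipschitz and vanishes on $\partial\Omega$. On each lake, $\oV$ is constant and $D$ attains its maximum. The maximum points are interior local minima of $V$, so every lake contains an equilibrium.
\end{lemma}

\begin{proof}
Constant paths give $D=0$ on $\partial\Omega$. Concatenation gives $\oV(x)\le\max\{\oV(x'),\max_{[x,x']}V\}$. Hence $\oV$ is Lipschitz for the Euclidean distance, and so for $\dd$. The same inequality shows that $\oV$ is constant on any ball on which $\sup V<\inf\oV$, so it is locally constant on $\{D>0\}$. Finally, $D=0$ on $\overline L\setminus L$ for a lake $L$, so its maximum over $\overline L$ is attained in $L$.
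\end{proof}

\begin{definition}[Selected equilibria]\label{def:selected}
If $D_*>0$, let $\E_*=\{D=D_*\}$. If $D_*=0$, let $\E_*$ be the set of minimisers of $\Lambda$. We say that $V$ has no tie if $\varrho$ vanishes on $\E_*\times\E_*$.
\end{definition}

In both cases $\E_*$ is a nonempty compact subset of $\E$. There is no tie when it is a single point, or when it lies in a single lake.

\begin{proposition}\label{prop:generic}
For $V$ in an open dense subset of $C^\infty(\Omega)$, the set $\E_*$ is a single point.
\end{proposition}

\begin{proof}
Call $V$ hyperbolic if, at each equilibrium $e$, all the $\mu_j(e)$ and all the $\sigma_i(e)$ with $e_i=0$ are nonzero. For almost every $b\in\R^n$, the potential $V+b\cdot x$ is hyperbolic. Indeed, on the open face with support $I$, Sard's theorem makes the critical points non-degenerate, hence countable, for almost all $(b_i)_{i\in I}$. Each remaining $b_i$ then shifts $\sigma_i(e)$ by $-b_i$.

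A hyperbolic potential has finitely many equilibria, and $D_*>0$ exactly when one of them is an interior local minimum. Under $C^2$-small perturbations the equilibria persist with their types, no others appear, and their values of $D$ and $\Lambda$ vary continuously. So the hyperbolic potentials with a single selected point form an open set.

For density, let $V$ be hyperbolic and $e\in\E_*$. Take a cutoff $\chi\ge0$ equal to $1$ near $e$, whose support contains no other equilibrium, and a small $\tau>0$. If $D_*>0$, take the support inside the lake of $e$. Replacing $V$ by $V-\tau\chi$ then leaves $\oV$ unchanged and raises $D(e)$ by $\tau$. If $D_*=0$, then $\Lambda(e)>0$, and replacing $V$ by $V-\tau\chi(V-V(e))$ multiplies it by $1-\tau$. In both cases $e$ becomes the only selected point.
\end{proof}

\subsection{A comparison principle}

To handle arbitrary sets of equilibria we need a statement of Sard type. Such results are known in weak KAM theory \cite{FFR}. In the smooth case the usual proof of Sard's theorem applies.

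\begin{lemma}\label{lem:sard}
If $U$ is dominated, then $U(\E)$ is a compact set of Lebesgue measure zero.
\end{lemma}

\begin{proof}
We prove the following by induction on $j$. Let $F$ be a smooth vector-valued map on a $j$-dimensional Riemannian manifold, and assume $|U(\gamma_1)-U(\gamma_0)|\le\int|F(\gamma)||\dot\gamma|$ on Lipschitz paths. Then $U(\{F=0\})$ is null. The lemma is the case $F=\nabla V:M\to\R^{4n}$.

The case $j=0$ is trivial. For $j\ge1$ we work in a compact coordinate cube. A zero of finite order lies on one of the countably many hypersurfaces $\{\partial^\alpha F_i=0,\ \rd\partial^\alpha F_i\neq0\}$, to which the induction hypothesis applies. At a zero $y$ of infinite order, $|U(y')-U(y)|\le C|y'-y|^{j+1}$, with $C$ independent of $y$. Dividing the cube into $O(\epsilon^{-j})$ cubes of side $\epsilon$ shows that the image of these zeros has measure $O(\epsilon)$.
\end{proof}

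\begin{definition}[Admissible functions and traps]
A function $U$ is admissible if it is dominated, $|\partial U|=|\nabla V|$ everywhere, and $U-V$ is constant on each lake. A trap of a continuous function $G$ is a nonempty open set $O$ that contains all the minimisers of $G|_{\overline O}$. The set of these minimisers is its bottom.
\end{definition}

Note that $V$ itself is admissible.

\begin{lemma}\label{lem:comparison}
Let $U$ be admissible and $G=U+D$. Then $|G(x)-G(x')|\le\varrho(x,x')$. If a compact set $K$ meets the bottom of every trap of $G$, then
\[
G(x)=\min_{e\in K}\{G(e)+\varrho(x,e)\}.
\]
\end{lemma}

\begin{proof}
The function $G=(U-V)+\oV$ is constant on each lake. Along a Lipschitz path, $D\circ\gamma$ has zero derivative at almost every time at which it vanishes. Thus $|(G\circ\gamma)'|\le\mathbf 1_{\{D=0\}}|\nabla V||\dot\gamma|$ almost everywhere, which proves the first claim.

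Let $R$ denote the right-hand side of the formula. Then $G\le R$, with equality on $K$. Being $1$-Lipschitz for $\varrho$, the function $R$ is dominated and constant on each lake. By Lemmas~\ref{lem:lakes} and~\ref{lem:sard}, $N=R(\E)$ is a compact null set that contains the values of $R$ on all lakes. For $\delta\in(0,1)$, choose an open set $N_\delta\supset N$ of measure less than $\delta$, and put
\[
\psi(t)=(1-\delta)\int_0^t\mathbf 1_{\R\setminus N_\delta}(s)\,\rd s .
\]
Let $Z$ be the set of minimisers of $G-\psi\circ R$ on $\Omega$.

We claim that $R(Z)\subset N$. If $x\in Z$ and $R(x)\notin N$, then $|\nabla V|(x)>0$ and $D=0$ near $x$. For $x'$ near $x$, minimality gives $U(x)-U(x')\le(1-\delta)|R(x)-R(x')|$. By \eqref{eq:local}, $|\partial U|(x)\le(1-\delta)|\nabla V|(x)$, which contradicts admissibility.

Now take $x\in Z$, and choose $a<R(x)<b$ with $[a,b]\subset N_\delta$ and $a,b\notin N$. Let $O=\{a<R<b\}$. The function $\psi\circ R$ is constant on $\overline O$, and $\overline O\setminus O$ misses $Z$. So $O$ is a trap of $G$ with bottom $Z\cap O$, and $Z$ contains some $e\in K$. It follows that
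\[
G-\psi\circ R\ge G(e)-\psi(R(e))=R(e)-\psi(R(e)).
\]
As $\delta\to0$, $\psi$ tends to the identity locally uniformly. Hence $G\ge R$.
\end{proof}

\subsection{Selection}

\begin{lemma}\label{lem:flood}
Every limit potential is admissible. If $D_*>0$, then
\[
\limsup_{\kappa\to0}\frac\kappa2\log\lambda_\kappa\le-D_* .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:flow}(ii), only the condition on lakes remains to be checked for admissibility. If $\chi$ is smooth with compact support in the interior, \eqref{eq:ground} with $f=\chi/w_\kappa$ reads
\begin{equation}\label{eq:cacc}
\lambda_\kappa\int\chi^2\rd m_\kappa+\frac\kappa2\int|\nabla\chi-\chi\nabla\log w_\kappa|^2\rd m_\kappa=\frac\kappa2\int|\nabla\chi|^2\rd m_\kappa .
\end{equation}
Let $L$ be a lake, with $\oV=\ell$ on $L$. Choose $\chi\in C_c^\infty(L)$ equal to $1$ near the compact set $L_\delta=L\cap\{V\le\ell-\delta\}$. The right-hand side of \eqref{eq:cacc} is then at most $C_\delta\kappa\e^{-2(\ell-\delta)/\kappa}$, while $m_\kappa\ge\e^{-2(\ell-\delta)/\kappa}\rd x$ on $L_\delta$. So $\int_{L_\delta}|\nabla\log w_\kappa|^2\rd x$ is bounded as $\kappa\to0$. Consequently
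\[
\nabla(V-S_\kappa)=\kappa\nabla\log(w_\kappa/h)\to0\quad\text{in }L^2_{\rm loc}(L),
\]
and $S-V$ is constant on $L$ for every limit potential $S$.

If $L$ contains a point of depth $D_*>\delta$, then $\int\chi^2\rd m_\kappa\ge\e^{-2(\ell-D_*+o(1))/\kappa}$. Now \eqref{eq:cacc} gives $\limsup\frac\kappa2\log\lambda_\kappa\le\delta-D_*$, and we let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:traps}
If $S$ is a limit potential, the bottom of every trap of $G=S+D$ meets $\E_*$.
\end{lemma}

\begin{proof}
We work along a sequence for which $S_\kappa\to S$. Let $O$ be a trap, $K$ its bottom and $g$ the value of $G$ on $K$. The function $G$ is dominated by Lemma~\ref{lem:comparison}. By Lemma~\ref{lem:sard} we can thus choose
\[
g<c_1<c_2<\inf_{\overline O\setminus O}G\quad\text{with}\quad[c_1,c_2]\cap G(\E)=\emptyset .
\]
Since $G$ is constant on each lake and each lake meets $\E$, we have $D=0$ on $\{c_1\le G\le c_2\}$. Take $f\in C^\infty(\Omega)$ equal to $1$ near the compact set $O\cap\{G\le c_1\}$, and supported in $O\cap\{G<c_2\}$. Then $S=G\ge c_1$ wherever $\nabla f\ne0$, so
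\begin{equation}\label{eq:cut}
\int|\nabla f|^2\rd\pi_\kappa\le\e^{-2(c_1+o(1))/\kappa}.
\end{equation}
Let $Q_\kappa$ be the common value of the three members of \eqref{eq:ground}.

\emph{Case $D_*>0$.} Fix $x\in K$ and $\delta>0$. Join $x$ to $\partial\Omega$ by a path on which $V<\oV(x)+\delta$. Cover the path by a connected finite union $T$ of open balls of the hyperplane $\sum_ix_i=1$, so that the same inequality holds on $T\cap\Omega$. Extended by zero, $\phi=fw_\kappa$ is Lipschitz on $T$ and vanishes on the nonempty open set $T\setminus\Omega$. By \eqref{eq:carre} and $x_ix_j\ge h$, the quantity $|\nabla\phi|^2/h$ is at least the squared Euclidean gradient of $\phi$. Poincar\'e's inequality on $T$ therefore gives
\[
Q_\kappa\ge c_T\,\kappa\,\e^{-2(\oV(x)+\delta)/\kappa}\int_{T\cap\Omega}f^2h^2\e^{2(V-S_\kappa)/\kappa}\rd x .
\]
Restrict the integral to small neighbourhoods of $x$, and then let $\delta\to0$. We obtain
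\[
\liminf\frac\kappa2\log Q_\kappa\ge-\oV(x)+V(x)-S(x)=-g .
\]
On the other hand, let $e$ minimise $S$ on $\supp f$. The first member of \eqref{eq:ground}, Lemma~\ref{lem:flood} and \eqref{eq:cut} give
\[
\limsup\frac\kappa2\log Q_\kappa\le\max\{-D_*-S(e),\,-c_1\}.
\]
As $c_1>g$, we conclude that $g\ge D_*+S(e)\ge G(e)\ge g$. So $e\in K$ and $D(e)=D_*$.

\emph{Case $D_*=0$.} Now $G=S$. The points of $K$ are local minima of $S$, so $K\subset\E$ by Theorem~\ref{thm:flow}(ii). For $\delta>0$, consider the smooth vector field
\[
B=A(A^2+\delta^2)^{-1/2}\,\nabla V
\]
on $M$. It satisfies $|B|\le|\nabla V|$. Where $\nabla V=0$, we have
\[
\dive B=\tr\big(A^2(A^2+\delta^2)^{-1/2}\big)\ge\tr|A|-k\delta .
\]
For $v=fu_\kappa$,
\[
\int\big(\kappa|\nabla v|^2+\kappa^{-1}|B|^2v^2\big)\rd\nu\ge-2\int v\langle B,\nabla v\rangle\,\rd\nu=\int v^2\dive B\,\rd\nu .
\]
Hence $Q_\kappa\ge\frac12\int(\dive B-\A V)f^2\rd\pi_\kappa$. Divide by $\int f^2\rd\pi_\kappa=\e^{-2(g+o(1))/\kappa}$. By \eqref{eq:cut}, the left-hand side becomes $\lambda_\kappa+o(1)$. On the right, the normalised measures $f^2\pi_\kappa$ concentrate on $K$. Lemma~\ref{lem:rate} now yields
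\[
\min_\E\Lambda\ge\liminf\lambda_\kappa\ge\min_K\Lambda-k\delta/2 .
\]
Letting $\delta\to0$ shows that $K$ contains a minimiser of $\Lambda$.
\end{proof}

We can now identify the limit.

\begin{theorem}[The limit free energy]\label{thm:selection}
Let $n\ge2$ and $V\in C^\infty(\Omega)$. Every limit potential satisfies
\begin{equation}\label{eq:general}
S(x)=D_*-D(x)+\min_{e\in\E_*}\{S(e)+\varrho(x,e)\},\qquad\min_{\E_*}S=0 .
\end{equation}
If $V$ has no tie and $e_*\in\E_*$, the whole family $S_\kappa$ converges uniformly to
\begin{equation}\label{eq:formula}
S=D_*-D+\varrho(\cdot,e_*),
\end{equation}
and Theorem~\ref{thm:flow} applies with this $S$ along every sequence $\kappa\to0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:flood} and~\ref{lem:traps}, Lemma~\ref{lem:comparison} applies with $U=S$ and $K=\E_*$. Since $D=D_*$ on $\E_*$, it gives the first identity. That identity implies $S\ge\min_{\E_*}S$, so $\min_{\E_*}S=\min S=0$. Without a tie, $\varrho(x,e)$ does not depend on $e\in\E_*$. Then \eqref{eq:formula} is the only limit potential, and we conclude by compactness.
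\end{proof}

\section{The replicator dynamics}\label{sec:replicator}

\subsection{Compatibility of the variational structures}

Condition (a) below is the hypothesis of \cite[Proposition 3]{CMRS}, and (b) is its conclusion.

\begin{theorem}[Criterion for the replicator limit]\label{thm:criterion}
For $n\ge2$ and $V\in C^\infty(\Omega)$, the following statements about the limit $\kappa\to0$ are equivalent.
\begin{enumerate}[(a)]
\item $\pi_\kappa$ satisfies the LDP with speed $2/\kappa$ and rate $V-\min V$.
\item $\F_\kappa$ $\Gamma$-converges to $q\mapsto\int(V-\min V)\,\rd q$.
\item For every solution $x(t)$ of \eqref{eq:rep}, the solution of \eqref{eq:PDE} starting from $\delta_{x(0)}$ converges to $\delta_{x(t)}$ for all $t\ge0$.
\end{enumerate}
If $V$ has no tie, they are also equivalent to the following.
\begin{enumerate}
\item[(d)] For all $x\in\partial\Omega$ and $\delta>0$, some path in $\{V<V(x)+\delta\}$ joins $x$ to $\E_*$.
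\end{enumerate}
\end{theorem}

\begin{proof}
Rate functions and $\Gamma$-limits are unique. By Theorem~\ref{thm:flow}(i) and compactness, each of (a) and (b) therefore says that $V-\min V$ is the only limit potential. In that case \eqref{eq:descent} means $\dot\gamma=-\nabla V$, which gives (c). Conversely, assume (c) and let $S$ be a limit potential. By Theorem~\ref{thm:flow}(iii), $S$ decreases at rate $|\nabla V|^2$ along \eqref{eq:rep}. Wherever $S$ is differentiable we thus have $\langle\nabla S,\nabla V\rangle=|\nabla V|^2\ge|\nabla S|^2$, that is, $\nabla S=\nabla V$. So $S=V-\min V$.

Suppose that $V-\min V$ is a limit potential, and let $x\in\partial\Omega$. The component of $\{\oV<V(x)+\delta\}$ containing $x$ is a trap of $\oV=V+D$. It meets $\E_*$ by Lemma~\ref{lem:traps}. As it is path connected and $V\le\oV$, (d) follows.

Finally, assume (d) and no tie. Let $x$ lie in the bottom of a trap $O$ of $\oV$. Join $x$ to $\partial\Omega$ within $\{V<\oV(x)+\delta\}$, and continue to $\E_*$ using (d). On the whole path $V<\oV(x)+2\delta$. Since the path meets $\partial\Omega$, the function $\oV$ obeys the same bound on it. For small $\delta$ the path therefore stays in $O$. Letting $\delta\to0$, we see by compactness that the bottom of $O$ meets $\E_*$. Lemma~\ref{lem:comparison} with $U=V$ shows that $\oV-\varrho(\cdot,e_*)$ is constant. By \eqref{eq:formula}, so is $S-V$.
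\end{proof}

There is no conflict with the convergence of the unconditioned equation to \eqref{eq:rep}. In the interior $\kappa\log w_\kappa\to V-S$, so when $V-S$ is not constant, conditioning reweights the paths by exponentially unequal factors.

\begin{remark}[General diffusion coefficients]
For $n=2$, \cite{CMRS} allows any coefficient $\Theta(x)$ that is positive in $(0,1)$ with simple zeros at the endpoints. When $\Theta$ is smooth, Theorems~\ref{thm:flow}--\ref{thm:criterion} extend to this case. Put $s(x)=\int_0^x\Theta^{-1/2}$ and $\xi=\sin^2\big(\pi s(x)/(2s(1))\big)$, which is a smooth diffeomorphism of $[0,1]$. Up to a constant time change, it turns the operator into the standard one with potential $V+\kappa V_1$, where $V_1=-\frac12\log\xi'$. This multiplies the formulas for $w_\kappa$ and $m_\kappa$ by fixed smooth positive functions. It also adds to $H_\kappa$ the term $\langle\nabla V,\nabla V_1\rangle+O(\kappa)$, which is bounded in $C^2(M)$ and vanishes on $\E$ in the limit. Neither change affects the proofs.
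\end{remark}

\subsection{Two classical models}

\begin{corollary}[Symmetric $2\times2$ games]
Let $n=2$ and $-V'(x)=\alpha(1-x)+\beta x$. Then $S_\kappa$ converges uniformly to
\[
S=\begin{cases}V-\min V&\text{if }\alpha>\beta,\\ |\alpha|\min\{x,1-x\}&\text{if }\alpha=\beta,\\ \max V-V&\text{if }\alpha<\beta.\end{cases}
\]
When $\alpha<\beta$, the limit of \eqref{eq:PDE}, for any initial law, is transport by the reversed equation $\dot x=+x(1-x)V'(x)$.
\end{corollary}

\begin{proof}
If $\alpha>0>\beta$, the interior minimum of $V$ is the only selected point, and (d) holds. In all other cases there is no lake, and $\varrho(x,x')$ is the total variation of $V$ between $x$ and $x'$. We have $\Lambda(0)=|\alpha|$ and $\Lambda(1)=|\beta|$. If $\alpha<0<\beta$, the interior maximum has the smaller rate $|\alpha\beta|/(|\alpha|+|\beta|)$, so it is selected and \eqref{eq:formula} applies.

In the remaining cases we may assume $\alpha,\beta\ge0$, since exchanging the types maps $(\alpha,\beta)$ to $(-\beta,-\alpha)$. Then $V$ is nonincreasing. The selected point is $1$ if $\alpha>\beta$, and $0$ if $\alpha<\beta$. If $\alpha=\beta>0$, then $\E_*=\{0,1\}$ and $H_\kappa$ is invariant under $x\mapsto1-x$, so $S(0)=S(1)=0$ in \eqref{eq:general}. If $\alpha=\beta=0$, then $S_\kappa=0$. The last assertion follows from \eqref{eq:descent}.
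\end{proof}

\begin{corollary}[Constant fitnesses]
Let $n\ge3$ and $V=-\sum_is_ix_i$, with $s_1<\dots<s_n$. As $\kappa\to0$, $\pi_\kappa$ concentrates on the vertex of type $(n+1)/2$ if $n$ is odd, and on the pair of vertices of types $n/2$ and $n/2+1$ if $n$ is even. Conditions (a)--(c) fail.
\end{corollary}

\begin{proof}
The equilibria are the vertices $e^1,\dots,e^n$. There is no lake, so $\varrho$ separates points. We have $\Lambda(e^j)=\sum_i|s_i-s_j|$, and hence
\[
\Lambda(e^{j+1})-\Lambda(e^j)=(2j-n)(s_{j+1}-s_j).
\]
So $\E_*$ consists of the stated vertices, and by \eqref{eq:general} every limit potential is positive elsewhere. In particular it is positive at $e^n$, where $V$ is minimal.
\end{proof}

\subsection{A potential without a deterministic limit}

\begin{proposition}\label{prop:nolimit}
For $n=2$ there is a nonconstant, nonincreasing $V\in C^\infty([0,1])$ for which both $V-\min V$ and $\max V-V$ are limit potentials.
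\end{proposition}

\begin{proof}
Let $\mathcal X$ be the set of smooth nonincreasing $V$ such that $V'$ vanishes to infinite order at $0$ and $1$. It is closed in $C^\infty([0,1])$, hence a Baire space. On $\mathcal X$ there are no lakes, and $\varrho(x,x')=|V(x)-V(x')|$. We define two subsets by requiring, for some $a\in(0,1)$, that
\begin{itemize}
\item[$\mathcal X_0$:] $V$ is constant on $K=[0,a]$, and $V'<0$ on $(a,1)$;
\item[$\mathcal X_1$:] $V$ is constant on $K=[a,1]$, $V'<0$ on $(0,a)$, and $V$ is concave near $0$.
\end{itemize}
Both are dense in $\mathcal X$. To see this, first cut off $V'$ near both endpoints, which is a $C^\infty$-small change by flatness. Then subtract from $V'$ a small multiple of $\e^{-1/((x-a)(1-x))}\mathbf 1_{(a,1)}$ with $a$ near $0$, or of $\e^{-1/(x(a-x))}\mathbf 1_{(0,a)}$ with $a$ near $1$.

We claim that $S_\kappa\to|V-V(a)|$ for $V\in\mathcal X_0\cup\mathcal X_1$. Taking $\chi$ supported in $K$ in \eqref{eq:cacc} gives $\lambda_\kappa\le C_0\kappa$. Let $S$ be a limit potential. By Lemma~\ref{lem:comparison}, it suffices to show that the bottom of every trap of $S$ meets $K$. Bottoms consist of equilibria, so the only alternative is a bottom $\{e\}$, where $e$ is the endpoint outside $K$.

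Suppose this happens. Take $f$ equal to $1$ near $e$, and supported in the trap and in $\{|x-e|<\epsilon\}$, with $\epsilon$ small. Then $\int|\nabla f|^2\rd\pi_\kappa=o(\int f^2\rd\pi_\kappa)$ along the sequence defining $S$. So the value $Q_\kappa$ of \eqref{eq:ground} eventually satisfies
\begin{equation}\label{eq:small}
Q_\kappa\le2C_0\kappa\int f^2\rd\pi_\kappa .
\end{equation}
If $e=1$, put $\phi=fw_\kappa$. Since $\phi(1)=0$ and $\e^{-2V/\kappa}$ is nondecreasing,
\[
\phi(x)^2\e^{-2V(x)/\kappa}\le(1-x)\int_0^1(\phi')^2\e^{-2V/\kappa} .
\]
Dividing by $x(1-x)$ and integrating over $(1-\epsilon,1)$ gives $Q_\kappa\ge\frac\kappa{4\epsilon}\int f^2\rd\pi_\kappa$. If $e=0$, then $\A V\le0$ on $\supp f$. So $Q_\kappa$ is at least the quadratic form of the neutral operator $-\frac\kappa2\Delta+\kappa$ at $fu_\kappa$. The preceding estimate, with $V=0$, $\phi=hfu_\kappa$ and the endpoints exchanged, gives the same lower bound. For $\epsilon<1/(8C_0)$ this contradicts \eqref{eq:small}, and the claim is proved.

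For fixed $\kappa$, the map $V\mapsto S_\kappa$ is continuous from $C^\infty$ to $C^0$, by simplicity of $\lambda_\kappa$ and elliptic regularity. For each $j\ge1$, the set of $V\in\mathcal X$ such that
\[
\|S_\kappa-(V-\min V)\|_\infty<1/j\quad\text{for some }\kappa<1/j
\]
is therefore open. It is dense because it contains $\mathcal X_1$. The same holds with $\max V-V$ and $\mathcal X_0$. The nonconstant potentials also form an open dense subset of $\mathcal X$. By Baire's theorem all these sets have a common element.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every smooth potential, the gradient structure of \cite{CMRS} survives the deterministic limit along subsequences. The limit has the same distance and the same dissipation as the replicator flow. Its free energy may be different, because a population conditioned never to lose a type is drawn to the equilibrium at which it can keep all types longest.

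Two matters are not settled here. In a tie, \eqref{eq:general} determines $S$ only from its values on $\E_*$. Proposition~\ref{prop:nolimit} shows that these may depend on the subsequence for smooth potentials, and we do not know whether this can happen for analytic ones. We have also not treated the joint limit of the Moran process, in which the population size and $1/\kappa$ grow together.

\begin{thebibliography}{99}
\bibitem{AIPS} N. Anantharaman, R. Iturriaga, P. Padilla, H. S\'anchez-Morgado, Physical solutions of the Hamilton--Jacobi equation, \emph{Discrete Contin. Dyn. Syst. Ser. B} 5 (2005).
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{CM} J.-B. Casteras, L. Monsaingeon, Hidden dissipation and convexity for Kimura equations, arXiv:2209.15361.
\bibitem{CMRS} F. A. C. C. Chalub, L. Monsaingeon, A. M. Ribeiro, M. O. Souza, Gradient flow formulations of discrete and continuous evolutionary models: a unifying perspective, \emph{Acta Appl. Math.} 171 (2021); arXiv:1907.01681.
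\bibitem{CS} F. A. C. C. Chalub, M. O. Souza, The frequency-dependent Wright--Fisher model: diffusive and non-diffusive approximations, \emph{J. Math. Biol.} 68 (2014).
\bibitem{DLLN} G. Di Ges\`u, T. Leli\`evre, D. Le Peutrec, B. Nectoux, The exit from a metastable state: concentration of the exit point distribution on the low energy saddle points, arXiv:1902.03270.
\bibitem{DM} G. Di Ges\`u, M. Mariani, Full metastable asymptotic of the Fisher information, arXiv:1605.08794.
\bibitem{FFR} A. Fathi, A. Figalli, L. Rifford, On the Hausdorff dimension of the Mather quotient, \emph{Comm. Pure Appl. Math.} 62 (2009).
\bibitem{FW} M. I. Freidlin, A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{HS} B. Helffer, J. Sj\"ostrand, Multiple wells in the semi-classical limit I, \emph{Comm. Partial Differential Equations} 9 (1984).
\bibitem{HKS} R. Holley, S. Kusuoka, D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, \emph{J. Funct. Anal.} 83 (1989).
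\bibitem{ISM} R. Iturriaga, H. S\'anchez-Morgado, On the vanishing viscosity for mechanical Hamilton--Jacobi equation, arXiv:2612.48298.
\bibitem{Ki} Y. Kifer, On the principal eigenvalue in a singular perturbation problem with hyperbolic limit points and circles, \emph{J. Differential Equations} 37 (1980).
\bibitem{LN} D. Le Peutrec, B. Nectoux, Repartition of the quasi-stationary distribution and first exit point density for a double-well potential, arXiv:1902.06304.
\bibitem{Li} P.-L. Lions, \emph{Generalized Solutions of Hamilton--Jacobi Equations}, Pitman, 1982.
\bibitem{MNT} H. Mitake, P. Ni, H. V. Tran, Vanishing discount and viscosity selection problems for mechanical Hamilton--Jacobi equations, arXiv:2609.24009.
\bibitem{Non} \emph{Nonexistence of vanishing-viscosity limits for mechanical Hamiltonian ergodic problems}, arXiv:2605.10478.
\bibitem{SS} E. Sandier, S. Serfaty, Gamma-convergence of gradient flows with applications to Ginzburg--Landau, \emph{Comm. Pure Appl. Math.} 57 (2004).
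\bibitem{Sc} G. W. Schwarz, Smooth functions invariant under the action of a compact Lie group, \emph{Topology} 14 (1975).
\bibitem{Se} S. Serfaty, Gamma-convergence of gradient flows on Hilbert and metric spaces and applications, \emph{Discrete Contin. Dyn. Syst.} 31 (2011).
\bibitem{Sh} S. Shahshahani, A new mathematical framework for the study of linkage and selection, \emph{Mem. Amer. Math. Soc.} 17 (1979), no.~211.
\bibitem{Si} B. Simon, Semiclassical analysis of low lying eigenvalues I, \emph{Ann. Inst. H. Poincar\'e Sect. A} 38 (1983); II, \emph{Ann. of Math.} 120 (1984).
\end{thebibliography}

\end{document}
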